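\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\uf}{\underline{f}}
\newcommand{\Reg}{R_{\alpha,\beta}(T)}

\title{\bf Delayed Online Nonsubmodular Minimization:\\ One Short Proof of Four Regret Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Pacchiano, Yu and Jordan proved that approximate gradient descent on structured nonsubmodular costs, with delays $d_t=o(t^\gamma)$, has $(\alpha,\beta)$-regret $O(\sqrt{nT^{1+\gamma}})$ under full information and $O(nT^{(2+\gamma)/3})$ under bandit feedback. We give a short, self-contained proof of these results, of their high-probability forms and of their undelayed counterparts, for the same algorithms and stepsizes. A deterministic inequality charges the whole effect of stepsize and delay to the round that generated each gradient, at a price linear in its $\ell_1$-norm. The regret is then dominated by a single sum of adapted random variables, and one exponential moment controls its tail.
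\end{abstract}

\section{Introduction}
Many online decisions amount to choosing a subset of $n$ items, and their cost often becomes known only much later. For submodular costs and immediate feedback, \citet{HK12} obtained efficient no-regret algorithms by running gradient descent on the cube $[0,1]^n$. \citet{LPYJ22} extended this approach to the nonsubmodular costs of \citet{EJ20} and to unbounded delays. They proved four theorems, covering full information and bandit feedback, with and without delay. Each has one bound in expectation and one with high probability.

Their most demanding result is the high-probability bound for delayed bandit feedback. Its proof passes through the convex closure and its dual representation, imports a queueing estimate from \citet{HMZ20}, and conditions on the gradient estimates in the order in which they leave the queue. It then applies Bernstein's inequality for martingales four times. One application needs fourth moments of the estimator, and another is followed by a union bound over $2^n$ sets. This suggests a question:
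\begin{center}
\textbf{Can one elementary argument deliver all of these guarantees?}
\end{center}
We show that it can. Let $x^t$ be the iterate and $v^t$ the gradient, or gradient estimate, generated in round $t$. Comparing $x^t$ with the iterate just \emph{after} $v^t$ is used gives, on every sample path,
\begin{equation}\label{eq:key}
\sum_{t=1}^T (v^t)^\top(x^t-u)\le \frac{n}{2\eta_T}+\sum_{t=1}^T\epsilon_t\|v^t\|_1
\qquad\text{for all }u\in[0,1]^n,
\end{equation}
where $\eta_T$ is the last stepsize and the weights $\epsilon_t\in[0,1]$ are \emph{deterministic}. The error term is linear in $\|v^t\|_1$, so it is no larger in scale than the estimation noise and needs no concentration argument of its own. Its $t$-th summand is also determined by round $t$, so the probabilistic analysis never involves the queue.

\paragraph{Contribution.} We derive all four theorems of \citet{LPYJ22}, with explicit constants, from the structural inequality of \citet{EJ20} and two lemmas. The first lemma is Eq.~\eqref{eq:key}. The second converts it into a mean bound and a tail bound, using only that $v^t$ is unbiased and that $\|v^t\|_1$ has a known maximum and a known bound on its mean. The proof needs no convex closure, no conditioning in queue order, no fourth moment and no union bound. Every ingredient, including the structural inequality and the concentration step, is proved in the appendices. The rates are those of \citet{LPYJ22}; what we contribute is the proof.

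\paragraph{Notation.} Write $[n]=\{1,\dots,n\}$, let $\chi_S$ be the indicator vector of $S\subseteq[n]$, and put $f(j\mid S)=f(S\cup\{j\})-f(S)$. The Euclidean projection onto $[0,1]^n$ is denoted by $P$; it clips each coordinate to $[0,1]$. The symbol $\EE_t$ means expectation given the sets played before round $t$. Throughout, $T\ge1$ and $\delta\in(0,1)$ are arbitrary.

\section{Related Work}
The closest work after \citet{LPYJ22} is that of \citet{YWZ25}, who retain the convex-closure framework and change the algorithm. By using all gradients as soon as they arrive, they obtain expected regret $O(\sqrt{n\bar dT})$ and $O(n\bar d^{1/3}T^{2/3})$ in terms of the average delay $\bar d$. A blocked variant attains $O(n(T^{2/3}+\sqrt{dT}))$ for maximum delay $d$, a sharper bandit rate that we do not pursue. General reductions from delayed to immediate feedback were given by \citet{JGS16} and \citet{RAR26} for convex losses, and by \citet{JLPSA26} for upper-linearizable rewards. They pass feedback to a base learner in order of arrival and add a drift term to its regret. The bandit guarantees in the last two papers concern expected regret.

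Our individual tools have earlier sources. Paying for delay through the movement of the iterates is the method of \citet{QK15}. Splitting regret into a look-ahead term and a drift term is standard \citep{JGS20}, and \citet{GJ21} used it for a very simple analysis of delayed Exp3, which is the closest antecedent of Eq.~\eqref{eq:key}. Their look-ahead point belongs to an auxiliary undelayed learner, and their tail bound has a separate proof with a modified estimator. Here the look-ahead point is an iterate of the algorithm itself, and one decomposition serves both the mean and the tail. Waiting times in the priority queue were bounded by \citet{HMZ20}; we use the classical earliest-deadline-first argument from scheduling instead. The exponential-moment calculation is the usual one behind inequalities of the type proved by \citet{F75}.

\section{Preliminaries and Technical Background}
We recall the class of costs, the linear comparison that it admits, and the notion of regret.

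\subsection{Structured nonsubmodular costs}
Fix $\alpha,\beta,L>0$. Call $f=\bar f-\uf$ \emph{admissible} if $\bar f,\uf:2^{[n]}\to\mathbb R$ are nondecreasing, vanish at $\emptyset$, satisfy $\bar f([n])+\uf([n])\le L$, and obey
\begin{equation}\label{eq:DR}
\bar f(j\mid A)\ge\alpha\bar f(j\mid B),\qquad \uf(j\mid B)\ge\beta\uf(j\mid A)
\qquad\text{for } A\subseteq B,\ j\notin B.
\end{equation}
These two conditions are $\alpha$-weak DR-submodularity and $\beta$-weak DR-supermodularity.

\subsection{Linearization along a chain}
Given $x\in[0,1]^n$, choose a permutation $\pi$ with $x_{\pi(1)}\ge\dots\ge x_{\pi(n)}$, breaking ties by a fixed rule. With the conventions $x_{\pi(0)}=1$ and $x_{\pi(n+1)}=0$, define
\begin{equation}\label{eq:chain}
A_i=\{\pi(1),\dots,\pi(i)\},\qquad \lambda_i=x_{\pi(i)}-x_{\pi(i+1)}\qquad(0\le i\le n).
\end{equation}
Then $\lambda$ is a probability vector, and telescoping gives $\sum_i\lambda_i\chi_{A_i}=x$. The \emph{greedy vector} $g$ of $f$ at $x$ has entries $g_{\pi(i)}=f(A_i)-f(A_{i-1})$. The next statement contains everything we use about the costs. Its last inequality is due to \citet{EJ20}; see Appendix~\ref{app:structure} for the proof.

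\begin{proposition}\label{prop:chain}
If $f$ is admissible, then for all $0\le i\le n$ and $S\subseteq[n]$,
\[
\|g\|_1\le L,\qquad g^\top\chi_{A_i}=f(A_i),\qquad g^\top\chi_S\le\tfrac1\alpha\bar f(S)-\beta\uf(S).
\]
\end{proposition}

\subsection{The online problem}
Admissible costs $f_1,\dots,f_T$ are fixed in advance. In round $t$ the learner plays a set $S^t$ and pays $f_t(S^t)$. The feedback is the function $f_t$ under full information, and the number $f_t(S^t)$ under bandit feedback. With $S_\star$ a minimizer of $\sum_tf_t$, the $(\alpha,\beta)$-regret of \citet{LPYJ22} is
\[
\Reg=\sum_{t=1}^T\Big(f_t(S^t)-\tfrac1\alpha\bar f_t(S_\star)+\beta\uf_t(S_\star)\Big).
\]

\section{Online Approximation with Immediate Feedback}
Algorithm~\ref{alg:main} writes the two undelayed methods of \citet{LPYJ22} in a common form. We denote by $g^t$ the greedy vector of $f_t$ at $x^t$. The theorems in this section and the next carry the same numbers as in the arXiv version of that paper. All four are proved together in Appendix~\ref{app:regret}.

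\begin{algorithm}[ht]
\caption{Approximate gradient descent \citep{LPYJ22}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^1\in[0,1]^n$, nonincreasing stepsizes $\eta_t>0$, exploration rates $\mu_t\in[0,1]$.
\FOR{$t=1,2,\dots$}
\STATE Form $A_i^t$ and $\lambda_i^t$ from $x^t$ by Eq.~\eqref{eq:chain}.
\STATE Play $S^t=A_i^t$ with probability $p_i^t=(1-\mu_t)\lambda_i^t+\frac{\mu_t}{n+1}$, for $0\le i\le n$.
\STATE Build a vector $v^t$ from the feedback of round $t$, as specified below.
\STATE Update $x^{t+1}=P(x^t-\eta_tv^t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Full information setting}
Here the learner takes $\mu_t=0$ and $v^t=g^t$.

\begin{theorem}\label{thm:full}
Let $\eta_t=\frac{\sqrt n}{L\sqrt T}$. Then $\EE[\Reg]\le\frac32L\sqrt{nT}$, and with probability at least $1-\delta$,
\[
\Reg\le\tfrac32L\sqrt{nT}+6L\sqrt{T\log(1/\delta)}.
\]
\end{theorem}

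\begin{remark}
The parameters $\alpha$ and $\beta$ enter our analysis only through Proposition~\ref{prop:chain}. None of the constants in this paper depends on them.
\end{remark}

\subsection{Bandit feedback setting}
Here $\mu_t>0$, and $v^t$ is the importance-weighted estimate
\begin{equation}\label{eq:est}
v^t_{\pi(i)}=\hat f_i^t-\hat f_{i-1}^t,\qquad \hat f_i^t=\frac{\mathbf 1(S^t=A_i^t)}{p_i^t}\,f_t(S^t),
\end{equation}
where $\pi$ sorts $x^t$. Since $\EE_t[\hat f_i^t]=f_t(A_i^t)$, we have $\EE_t[v^t]=g^t$.

\begin{theorem}\label{thm:bandit}
Let $\eta_t=\frac1{LT^{2/3}}$ and $\mu_t=\min\{1,nT^{-1/3}\}$. Then $\EE[\Reg]\le10nLT^{2/3}$, and with probability at least $1-\delta$,
\[
\Reg\le10nLT^{2/3}+17L\sqrt{n\log(1/\delta)}\,T^{2/3}.
\]
\end{theorem}

\begin{remark}
The exploration rates printed in \citet{LPYJ22} can exceed one. We cap them at one, here and in Theorem~\ref{thm:dbandit}, so that $p^t$ is always a probability vector.
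\end{remark}

\section{Online Approximation with Delayed Feedback}
We now turn to the main results, in which the delays may grow without bound.

\subsection{The general framework}
The feedback of round $s$ arrives at the end of round $s+d_s$, where the integers $d_s\ge0$ are fixed in advance. At that moment $v^s$ can be computed, and the index $s$ joins a pool. Following \citet{HMZ20}, after the arrivals of round $t$ the learner \emph{serves} the smallest index $q_t$ in the pool. That is, it removes $q_t$ and, in place of the update of Algorithm~\ref{alg:main}, sets
\begin{equation}\label{eq:update}
x^{t+1}=P(x^t-\eta_tv^{q_t}).
\end{equation}
If there is nothing to serve, then $q_t=\infty$ and $v^\infty=0$. Zero delays give back Algorithm~\ref{alg:main}.

\begin{assumption}\label{ass:delay}
There are $\gamma\in[0,1)$ and $\kappa\ge1$ such that $d_t+1\le\kappa t^\gamma$ for all $t\ge1$.
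\end{assumption}

The hypothesis $d_t=o(t^\gamma)$ of \citet{LPYJ22} implies this one. The condition $\gamma\ge0$ is implicit there: a negative $\gamma$ would give a full-information rate below the $\sqrt T$ lower bound that holds even without delay \citep{HK12}.

\subsection{Full information setting}
Again $\mu_t=0$ and $v^t=g^t$.

\begin{theorem}\label{thm:dfull}
Under Assumption~\ref{ass:delay}, let $\eta_t=\frac{\sqrt n}{L\sqrt{t^{1+\gamma}}}$. Then $\EE[\Reg]\le(\frac12+2\kappa)L\sqrt{nT^{1+\gamma}}$, and with probability at least $1-\delta$,
\[
\Reg\le(\tfrac12+2\kappa)L\sqrt{nT^{1+\gamma}}+6L\sqrt{T\log(1/\delta)}.
\]
\end{theorem}

\begin{remark}
The learner needs neither $\kappa$ nor $T$, and feedback may still be outstanding when round $T$ ends. The same holds for the next theorem.
\end{remark}

\subsection{Bandit feedback setting}
Again $v^t$ is given by Eq.~\eqref{eq:est}.

\begin{theorem}\label{thm:dbandit}
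Under Assumption~\ref{ass:delay}, let $\eta_t=\frac1{Lt^{(2+\gamma)/3}}$ and $\mu_t=\min\{1,nt^{-(1-\gamma)/3}\}$. Then $\EE[\Reg]\le(2+24\kappa)nLT^{\frac{2+\gamma}3}$, and with probability at least $1-\delta$,
\[
\Reg\le(2+24\kappa)nLT^{\frac{2+\gamma}3}+17L\sqrt{n\log(1/\delta)}\,T^{\frac{4-\gamma}6}.
\]
\end{theorem}

\begin{remark}
In all four theorems the dependence on $n$, $T$ and $\delta$ is exactly that stated by \citet{LPYJ22}. Apart from $\kappa$, the numerical constants are also uniform in $\gamma$.
\end{remark}

\section{Concluding Remarks}
The regret bounds of \citet{LPYJ22} follow from one pathwise inequality and one exponential moment. The costs enter through a linear comparison at vertices of the cube, the delays through a deterministic deadline, and the feedback model through the maximum and the mean of $\|v^t\|_1$. Our bound on the movement of the iterates ignores cancellation between successive estimates. This loses nothing at the rates considered here, but the argument as it stands does not give the additive dependence on delay that \citet{YWZ25} obtain by blocking.

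\appendix

\section{Proof of Proposition~\ref{prop:chain}}\label{app:structure}
Along the chain, the increments of $\bar f$ and $\uf$ are nonnegative and add up to $\bar f([n])$ and $\uf([n])$. Hence $\|g\|_1\le L$. The identity $g^\top\chi_{A_i}=f(A_i)$ is a telescoping sum. For $j=\pi(i)\in S$, Eq.~\eqref{eq:DR} applied to $S\cap A_{i-1}\subseteq A_{i-1}$ gives
\[
g_j=\bar f(j\mid A_{i-1})-\uf(j\mid A_{i-1})\le\tfrac1\alpha\bar f(j\mid S\cap A_{i-1})-\beta\uf(j\mid S\cap A_{i-1}).
\]
Summed over $j\in S$, the right side telescopes to $\frac1\alpha\bar f(S)-\beta\uf(S)$. \qed

\section{Regret Analysis}\label{app:regret}
We analyze Algorithm~\ref{alg:main} with the update in Eq.~\eqref{eq:update}, which covers all four settings. Put $R=\Reg$ and $D_t=\max_{s\le t}d_s$. Since $S^t$ lies on the chain of $x^t$, Proposition~\ref{prop:chain} gives, on every sample path,
\begin{equation}\label{eq:linear}
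R\le\sum_{t=1}^T(g^t)^\top(\chi_{S^t}-\chi_{S_\star})\le LT.
\end{equation}

\subsection{Technical lemmas}
The first lemma is deterministic, and it is the only place where the queue appears.

\begin{lemma}\label{lem:path}
If $\|v^t\|_1\le G$ for all $t\le T$, then Eq.~\eqref{eq:key} holds with $\epsilon_t=\min\{1,(D_t+1)G\eta_t\}$.
\end{lemma}

\begin{proof}
For the analysis, continue the update after round $T$ with stepsize $\eta_t=\eta_T$, admitting only the indices $1,\dots,T$ to the pool. This does not affect $x^1,\dots,x^T$.

Each $s\le T$ is served in a round $\tau(s)\in[s,s+D_s]$. Indeed, by induction every $r<s$ is served by round $r+D_r<s+D_s$. The index $s$ has arrived by round $s+D_s$, so if it is still waiting in that round, it is the smallest in the pool and is served.

Let $\Delta_t=\|x^t-u\|_2^2\in[0,n]$. The optimality condition for the projection in Eq.~\eqref{eq:update} yields
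\[
\eta_t(v^{q_t})^\top(x^{t+1}-u)\le(x^t-x^{t+1})^\top(x^{t+1}-u)\le\tfrac12(\Delta_t-\Delta_{t+1}).
\]
Divide by $\eta_t$ and sum over $t\le T+D_T$. Every index is served exactly once and $1/\eta_t$ is nondecreasing, so, with $1/\eta_0=0$,
\begin{equation}\label{eq:ahead}
\sum_{s=1}^T(v^s)^\top(x^{\tau(s)+1}-u)\le\frac12\sum_{t=1}^{T+D_T}\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\Delta_t\le\frac n{2\eta_T}.
\end{equation}
At most $D_s+1$ updates separate $x^s$ from $x^{\tau(s)+1}$, and each moves every coordinate by at most $G\eta_s$. Both points lie in the cube, so $\|x^s-x^{\tau(s)+1}\|_\infty\le\epsilon_s$. Thus $(v^s)^\top(x^s-x^{\tau(s)+1})\le\epsilon_s\|v^s\|_1$. Adding these inequalities to Eq.~\eqref{eq:ahead} proves the lemma.
\end{proof}

The second lemma gives the mean bound and the tail bound together.

\begin{lemma}\label{lem:prob}
Let $G,M\ge L$ be constants such that $\|v^t\|_1\le G$ and $\EE_t\|v^t\|_1\le M$ for all $t\le T$. Set
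\[
B=\frac n{2\eta_T}+GM\sum_{t=1}^T(D_t+1)\eta_t+L\sum_{t=1}^T\mu_t.
\]
Then $\EE[R]\le B$, and $R\le B+6\sqrt{GMT\log(1/\delta)}$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $u=\chi_{S_\star}$, which is not random. By Eq.~\eqref{eq:linear} and Lemma~\ref{lem:path},
\[
R\le\frac n{2\eta_T}+\sum_{t=1}^TZ_t,\qquad
Z_t=(g^t)^\top(\chi_{S^t}-u)-(v^t)^\top(x^t-u)+\epsilon_t\|v^t\|_1.
\]
The vectors $x^t$ and $g^t$ are determined by $S^1,\dots,S^{t-1}$, and $Z_t$ is determined by $S^1,\dots,S^t$. We have $\EE_t[v^t]=g^t$ and $\EE_t[\chi_{S^t}]=(1-\mu_t)x^t+\mu_tc^t$, where $c^t=\frac1{n+1}\sum_i\chi_{A_i^t}\in[0,1]^n$. Therefore
\[
\EE_t[Z_t]=\mu_t(g^t)^\top(c^t-x^t)+\epsilon_t\EE_t\|v^t\|_1\le b_t:=L\mu_t+M\epsilon_t.
\]
Since $\frac n{2\eta_T}+\sum_tb_t\le B$, this proves $\EE[R]\le B$.

Because $\epsilon_t\le1$, we also have $|Z_t|\le L+2\|v^t\|_1$. Hence $|Z_t|\le3G$ and $\EE_t|Z_t|\le3M$, and so $\EE_t[Z_t^2]\le9GM$. For $0<\theta\le\frac1{3G}$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives
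\[
\EE_t[e^{\theta Z_t}]\le1+\theta b_t+9\theta^2GM\le e^{\theta b_t+9\theta^2GM}.
\]
The $b_t$ are deterministic, so successive conditioning yields $\EE[e^{\theta(R-B)}]\le e^{9\theta^2GMT}$. For $0<r\le LT$, take $\theta=\frac r{18GMT}\le\frac1{3G}$. Markov's inequality then shows that
\[
\PP(R>B+r)\le e^{-r^2/(36GMT)}.
\]
For $r>LT$ the same bound holds, since the event is empty by Eq.~\eqref{eq:linear}. It remains to choose $r=6\sqrt{GMT\log(1/\delta)}$.
\end{proof}

We now substitute the parameters. Without delay $D_t=0$, and under Assumption~\ref{ass:delay} we have $D_t+1\le\kappa t^\gamma$. We also use $\sum_{t\le T}t^{-c}\le T^{1-c}/(1-c)$ for $0\le c<1$.

\subsection{Proof of Theorems~\ref{thm:full} and~\ref{thm:dfull}}
Since $v^t=g^t$, Lemma~\ref{lem:prob} applies with $G=M=L$. Its deviation term is $6L\sqrt{T\log(1/\delta)}$. In Theorem~\ref{thm:full}, $B=(\frac12+1)L\sqrt{nT}$. In Theorem~\ref{thm:dfull},
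\[
B\le\tfrac12L\sqrt{nT^{1+\gamma}}+\kappa L\sqrt n\sum_{t=1}^Tt^{-(1-\gamma)/2}\le(\tfrac12+2\kappa)L\sqrt{nT^{1+\gamma}}.
\]
Both theorems follow. \qed

\subsection{Proof of Theorems~\ref{thm:bandit} and~\ref{thm:dbandit}}
Put $a=\frac{1-\gamma}3\in(0,\frac13]$, with $\gamma=0$ for Theorem~\ref{thm:bandit}. If $n>T^a$, then Eq.~\eqref{eq:linear} gives $R\le LT\le nLT^{1-a}$, which suffices. Otherwise $\mu_t\ge nT^{-a}$ for all $t\le T$.

Since $\hat f_0^t=0$, Eq.~\eqref{eq:est} gives $\|v^t\|_1\le2\sum_{i=1}^n|\hat f_i^t|$. The $i$-th summand has conditional mean $|f_t(A_i^t)|\le L$. At most one summand is nonzero, and it is at most $(n+1)L/\mu_t\le2LT^a$. So Lemma~\ref{lem:prob} applies with
\[
G=4LT^a,\qquad M=2nL.
\]
As $6\sqrt8<17$, its deviation term is at most $17L\sqrt{n\log(1/\delta)}\,T^{(1+a)/2}$. In Theorem~\ref{thm:bandit}, $B=(\frac12+8+1)nLT^{2/3}$. In Theorem~\ref{thm:dbandit}, $(D_t+1)\eta_t\le\kappa t^{-2a}/L$, and hence
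\[
B\le\tfrac12nLT^{1-a}+8\kappa nLT^a\sum_{t=1}^Tt^{-2a}+nL\sum_{t=1}^Tt^{-a}\le\big(\tfrac12+24\kappa+\tfrac32\big)nLT^{1-a}.
\]
Since $1-a=\frac{2+\gamma}3$ and $\frac{1+a}2=\frac{4-\gamma}6$, these are the stated bounds. \qed

\end{document}
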